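\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{te}{Theorem}
\newtheorem{lema}{Lemma}
\newcommand{\df}{\operatorname{def}}
\begin{document}
\title{The Storage Capacity of Memories Built from a Given Unreliable Component Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of calculating Taylor's storage capacity from the description of a component is considered. A memory is an arbitrary clocked network of copies of one two-input component. The component operates on $b$-bit symbols, which are routed whole, and its table and its width $b$ are the input of the problem. Every stored bit is flipped independently with a fixed rational probability $0<p<1/2$ per step, so the capacity lies between $0$ and $1-h(p)$. It is proved that no algorithm distinguishes gates of capacity at most $\epsilon$ from gates of capacity at least $1-h(p)-\epsilon$, however small $\epsilon>0$ is. For components that can also read their own contents, it is undecidable whether there are memories of nearly maximal rate and exponential lifetime, or whether every memory loses all information in logarithmic time. The result for gates is extended to the adversarial failure model, with the failure fraction as part of the input. The proofs combine expander memories with the undecidability theorem behind the refutation of the Aldous--Lyons conjecture.
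\end{abstract}

\section{Introduction}
A designer who is handed an unreliable device has two basic questions. Can copies of the device be wired into a reliable memory, and if so, how many copies are needed per stored bit? For communication over a discrete memoryless channel, the corresponding questions are settled by Shannon's formula, which can be evaluated to any accuracy from the table of the channel. In this paper we show that storage admits no such formula.

The study of circuits with faulty parts goes back to von Neumann \cite{vn}. Taylor \cite{taylor} defined the storage capacity as the reciprocal of the least redundancy that permits arbitrarily reliable storage. Using low-density parity-check (LDPC) codes, he showed that it is positive at low noise, and Kuznetsov \cite{kuz} refined the analysis. Chilappagari and Vasic \cite{cv} lowered the redundancy and treated adversarial failures by means of the expander arguments of Sipser and Spielman \cite{ss}. They left the calculation of the capacity open, and the title of \cite{cvm} asks whether it can be determined at all. Varshney gave further lower bounds \cite{var1} and the first converse \cite{var2}, which was later corrected in \cite{ncv}. The lower and upper bounds in these works are far apart.

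Our contribution is a negative answer to the general form of the question, in which the component is given as input. We consider clocked networks of identical components with two inputs. Each input reads the whole $b$-bit symbol held by some component, and the wiring and fan-out are otherwise arbitrary. Each bit fails independently with a fixed rational probability $p\in(0,1/2)$. The capacity per register is then at most $1-h(p)$, where $h$ is the binary entropy function. We prove the following.
\begin{itemize}
\item For \emph{gates}, whose output depends only on their two inputs, no algorithm approximates the capacity within a fixed error smaller than $(1-h(p))/2$. Always answering with the midpoint of the trivial range is therefore optimal in the worst case.
\item For \emph{cells}, which may also read their own contents, it is undecidable whether the capacity is positive. This holds even under the promise that either the capacity is nearly $1-h(p)$, with exponentially long storage, or every network of $N$ cells forgets its initial state in $O(\log N)$ steps.
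\item No method of proving converses is complete. For every sound proof system and every rational $c<1-h(p)$, there is a cell of capacity zero for which the system cannot prove that the capacity is at most $c$.
\end{itemize}
The width $b$ depends on the instance. The results do not concern the particular value of the capacity for Taylor's one-bit components.

The main outside ingredient is the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick \cite{bclv,bcv} and based on the techniques of \cite{mip}. It supplies a local condition on graphs that is either satisfied everywhere in some finite graph or violated at a fixed fraction of the vertices of every finite graph. The gap matters, because a few badly wired components need not affect the rate of a memory. We build a component that uses its own noise to check the condition, and that runs an expander memory when the check succeeds. Most of the work is to show that no wiring and no encoding can evade the check.

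The results of \cite{bclv,bcv} were applied to local statistics of graphs in \cite{ltv}. The closest earlier results on information are of a different kind. Elkouss and P\'erez-Garc\'ia \cite{ep} proved that the capacity of finite-state channels is uncomputable, by a reduction from probabilistic automata. Douglas and Mghirbi \cite{dm} proved that storage in a fixed quantum circuit on a lattice is undecidable when the noise rate is the input. Here the noise rate is fixed, all transition probabilities are positive, and the optimization is over all networks.

Section~\ref{sec:system} defines the model and constructs the components. Section~\ref{sec:analysis} analyzes the memories that can be built from them, and Section~\ref{sec:unc} draws the conclusions stated above. Section~\ref{sec:adv} treats adversarial failures, and Section~\ref{sec:disc} lists open questions.

\section{The System Description}\label{sec:system}
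We first define memories and their capacity. We then collect the facts that we need about codes and permutations, and use them to construct a gate and a cell from a Turing machine.

\subsection{Definitions}
A \emph{component} of width $b$ consists of $b$ one-bit registers and a function $g:(\{0,1\}^b)^3\to\{0,1\}^b$, given by its table. A general component is called a \emph{cell}. It is a \emph{gate} if $g$ does not depend on its first argument. A \emph{wiring} is a set $V$ of $N$ copies of the component with two arbitrary maps $v\mapsto v\mu$ and $v\mapsto v\sigma$ from $V$ to $V$. The contents evolve by
\[
Y_v(t)=g\big(Y_v(t-1),Y_{v\mu}(t-1),Y_{v\sigma}(t-1)\big)+Z_v(t),\qquad t\ge1,
\]
with addition modulo two. In the \emph{independent failure model}, the bits of the noise $Z$ are independent of each other and of $Y(0)$, and each equals $1$ with probability $p$.

A \emph{memory} consists of a wiring, an initial state for each of $2^k$ messages ($k\ge1$), and a decoder that maps states to messages. As in \cite{taylor,cv}, this decoder is reliable and serves only to define failure. Let $P_f(T)$ be the probability, for the worst message, that the state is decoded wrongly at some time $t\le T$. The \emph{redundancy} is $bN/k$, and the \emph{rate} is its reciprocal. Charging for the logic inside a component would multiply all rates by the same known factor.

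\begin{defn}
The \emph{storage capacity} $C(g,p)$ is the supremum of the numbers $c$ such that, for all $T$ and all $\delta>0$, some memory of rate at least $c$ has $P_f(T)\le\delta$. It is zero if no positive $c$ has this property.
\end{defn}

For $\delta\le1/2$, Fano's inequality gives $k(1-\delta-h(\delta))\le I(Y(0);Y(T))$. Hence, for every $T$,
\begin{equation}\label{eq:fano}
C(g,p)\le\sup\frac{I(Y(0);Y(T))}{bN},
\end{equation}
where the supremum is over wirings and initial distributions. Taking $T=1$ shows that $C(g,p)\le1-h(p)$.

We put $vo=v$. A \emph{path} is a string $\pi$ over $\{o,\mu,\sigma\}$, and $v\pi$ is obtained by applying its letters to $v$ from left to right.

\subsection{LDPC Codes}
We use Gallager's ensemble \cite{gal}. Take $\gamma$ partitions of a set of $n$ variables into \emph{checks} of size $\rho$. The assignments with even parity on every check form a code of rate at least $1-\gamma/\rho$. Each check containing a variable estimates it by the sum of the other members of the check.

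For a set $E$ of variables, let $\Psi(E)$ be the set of variables $y$ for which at least $\gamma/2$ of the checks of $y$ meet $E\setminus\{y\}$. If a codeword is corrupted only on $E$, the majority of the estimates is correct outside $\Psi(E)$. The following is the expander argument of \cite{ss,cv} with the constants that we need.

\begin{lema}\label{lem:ldpc}
Let $\gamma>16$, $\rho\ge2$ and $\alpha=1/(12\cdot2^\gamma\rho^2)$. For every multiple $n$ of $\rho$, the partitions can be chosen so that $|\Psi(E)|\le16|E|/\gamma$ whenever $|E|\le\alpha n/2$.
\end{lema}
\begin{IEEEproof}
Choose the partitions independently and uniformly, and fix a set $A$ of size $a\le\alpha n$. Place its elements one at a time in each partition. Each of the $\gamma a$ placements falls in a check already met with conditional probability at most $a\rho/n$. The probability that some set of size $a$ has at least $2a$ such repeats is at most
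\[
(3n/a)^a\,2^{\gamma a}(a\rho/n)^{2a}\le4^{-a}.
\]
These bounds sum to less than one, so we may assume that no such set exists.

Let $E$ be nonempty. Take $U\subseteq\Psi(E)$ of size $\min(|\Psi(E)|,|E|)$ and put $A=U\cup E$. A check with $j\ge2$ elements of $A$ accounts for $j-1\ge j/2$ repeats. Such checks therefore have at most $4|A|\le8|E|$ incidences with $A$. They have at least $\gamma|U|/2$ incidences with $U$. Thus $|U|\le16|E|/\gamma<|E|$, and so $U=\Psi(E)$.
\end{IEEEproof}

\subsection{Subgroup Tests}
Let $F$ be a finitely generated free group, and let $S$ consist of a basis and its inverses. Let $B_j$ be the set of reduced words of length at most $j$. An $F$-set is a set with a right action of $F$, that is, with one permutation for each basis element. Given $r\ge1$ and a family $\mathcal A$ of subsets of $B_r$, a point $x$ of an $F$-set is \emph{good} if
\[
\{u\in B_r: xu=x\}\in\mathcal A .
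\]

\begin{lema}[\cite{bclv,bcv}]\label{lem:al}
From a Turing machine $M$ one can compute $S$, $r$, $\mathcal A$ and a rational $\lambda>0$ with the following properties. If $M$ halts, there is a nonempty finite $F$-set all of whose points are good. If $M$ does not halt, at least a fraction $\lambda$ of the points of every finite $F$-set are not good.
\end{lema}

This is Theorem~7.3 of \cite{bclv} applied to the games of Theorem~1.1 of \cite{bcv}. In the terminology of those papers, the resulting subgroup test has a perfect finitely described strategy in the first case, and sofic value at most $1-\lambda$ in the second. A point is good when its stabilizer passes every challenge of positive probability, so the fraction of good points is at most the value of the action.

Fix a rational $\epsilon\in(0,1)$ and put $q=|B_r|$. Choose $R>r$ with $(1+\lambda/q)^{R-r}\ge4/\epsilon$. A point $x$ is \emph{deep} if every point of $xB_{R-r}$ is good.

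\begin{lema}\label{lem:growth}
If $M$ does not halt, every set $U$ of deep points in a finite $F$-set satisfies $|U|\le(\epsilon/4)|UB_R|$.
\end{lema}
\begin{IEEEproof}
Let $W$ be a set of good points. Restrict each basis element $s$ to $\{x\in W:xs\in W\}$, and extend the restriction to a permutation of $W$. This makes $W$ an $F$-set, in which every $x$ with $xB_r\subseteq W$ is still good. Any other $x\in W$ has $xu\in WB_1\setminus W$ for some $u\in B_r$, so there are at most $q|WB_1\setminus W|$ such points. Lemma~\ref{lem:al} gives $|WB_1|\ge(1+\lambda/q)|W|$. Apply this to $W=UB_j$ for $0\le j<R-r$.
\end{IEEEproof}

The next lemma lets two inputs do the work of many. It adapts the wreath product embedding of Neumann and Neumann \cite{nn}.

\begin{lema}\label{lem:two}
Given $k$, one can compute an integer $m$ and paths $\pi_1,\dots,\pi_k$ over $\{\mu,\sigma\}$, all of the same length, with the following property. For any permutations $f_1,\dots,f_k$ of a finite set $P$, there are permutations $\mu,\sigma$ of $P\times\{1,\dots,m\}$ under which each $\pi_i$ acts as $f_i\times\mathrm{id}$.
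\end{lema}
\begin{IEEEproof}
A cyclic rotation is a product of two reflections, so we can write $f_i=\iota_{2i-1}\iota_{2i}$ with $\iota_j^2=\mathrm{id}$. On $P\times\{0,1\}$, let $\chi_0$ exchange the two copies of $P$. For $1\le j\le 2k$, let $\chi_j$ act as $\iota_j$ on the first copy and fix the second. Then $(\chi_0\chi_j)^2=\iota_j\times\mathrm{id}$.

Put $l=2^{2k+1}$ and $m=2l$, and take $l$ layers $P\times\{0,1\}$ indexed by $\mathbb Z_l$. Let $\mu$ add one to the layer. Let $\sigma$ act as $\chi_j$ on layer $2^j$, for $0\le j\le2k$, and trivially on the other layers. The path $\sigma_j=\mu^{2^j}\sigma\mu^{l-2^j}$ acts on layer $i$ as $\sigma$ does on layer $i+2^j$.

For $j\ge1$, the path $(\sigma_0\sigma_j)^2$ is trivial on layer $i$ unless $i+1\equiv2^a$ and $i+2^j\equiv2^{a'}$ for some $0\le a,a'\le2k$. In that case $2^{a'}-2^a=2^j-1$, because both sides are smaller than $l/2$ in absolute value. This forces $a=0$ and $i=0$. On layer $0$ the path acts as $\iota_j\times\mathrm{id}$. Hence $((\sigma_0\sigma_j)^2\mu)^l$ acts as $\iota_j\times\mathrm{id}$ on all layers, and its length does not depend on $j$. Let $\pi_i$ be the concatenation of these paths for $j=2i-1$ and $j=2i$.
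\end{IEEEproof}

\subsection{The Proposed Components}
From $M$, $\epsilon$ and a rational $p\in(0,1/2)$ we construct a gate and a cell. They follow the same update rule but test different properties of the wiring. Put
\[
\gamma=32|B_R|+1,\qquad \rho=\lceil4\gamma/\epsilon\rceil,\qquad K=2R+\lceil4\gamma\rho/\epsilon\rceil,\qquad \beta=\frac{\alpha}{4|B_R|},
\]
with $\alpha$ as in Lemma~\ref{lem:ldpc}. Consider the alphabet
\[
\Sigma=S\cup\{e\}\cup\{c_{i,j}:1\le i\le\gamma,\ 1\le j<\rho\},
\]
with formal inverses $e^{-1}=e$ and $c_{i,j}^{-1}=c_{i,\rho-j}$. The letter $e$ is meant to act as the identity, and $c_{i,j}$ is meant to lead to the $j$th other member of the $i$th check.

Lemma~\ref{lem:two}, with $k=|\Sigma|$, gives an integer $m$ and assigns to each letter a path of a common length $L$. For the cell, the path of $e$ is replaced by $o^L$. For the gate, paths containing $o$ are never used. We identify each word over $\Sigma$ with its path, so that $vw$ is defined in every wiring. We write $\overline w$ for $w$ followed by enough letters $e$ to make $K$ letters. The path of $\overline w$ has length $\tau=KL$.

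\begin{defn}[Validity for the cell]
A cell $v$ is \emph{valid} if
\begin{itemize}
\item[(C1)] $vww^{-1}=v$ for every word $w$ over $\Sigma$ with at most $R+1$ letters, and
\item[(C2)] $\{u\in B_r:vu=v\}\in\mathcal A$.
\end{itemize}
Each equation $vw=v$ is read as $v\overline w=ve^K$.
\end{defn}

A gate cannot refer to itself, and can only compare the ends of two paths of equal length. For $w\in F$ of reduced length at most $j$, let $x[w,j]$ be the result of applying to $x$ the reduced word of $w$, padded with $e$ to $j$ letters.

\begin{defn}[Validity for the gate]
A gate $x$ is \emph{regular} if
\begin{itemize}
\item[(G1)] $xw=xw'$ whenever $w,w'$ are words over $S\cup\{e\}$ of the same length, at most $K-1$, that represent the same element of $F$ when $e$ is read as $1$, and
\item[(G2)] $\{u\in B_r:x[wu,j]=x[w,j]\}\in\mathcal A$ for all $w\in B_{R-r}$ and $R\le j\le K-1$.
\end{itemize}
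A gate $v$ is \emph{valid} if every $vc_{i,j}$ is regular.
\end{defn}

In both cases, validity is a fixed Boolean function of equations $v\pi=v\pi'$ with $1\le|\pi|=|\pi'|\le\tau$.

The $b=\ell+b_0$ registers are divided into two parts. The first $\ell$ are always written with zeros, so at time $t\ge1$ they contain pure noise. We call this string the \emph{tag} $\theta_v(t)$. It serves as a random identifier, as is customary in anonymous networks \cite{ir}.

The other $b_0$ registers are written with the encoding of a \emph{record} under a linear inner code. Syndrome decoding of these registers at time $t\ge1$ returns the record plus an error $\xi_v(t)$ that depends only on the noise in them. If $\xi_v(t)\ne0$, we say that $v$ is \emph{misdecoded} at time $t$. All tags and all errors $\xi_v(t)$ are mutually independent.

The record has one \emph{slot} for each path of length less than $\tau$. Every slot has a tag field and a one-bit \emph{flag} field, except that the tag registers themselves serve as the tag field of the empty slot. A slot indexed by a proper suffix of one of the paths $\overline{c_{i,j}}$ also has a \emph{data} field of $D$ bits. The flag and data written in the empty slot of $v$ at time $t$ form the \emph{item} of $v$ at time $t$.

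\medskip
\noindent\textbf{Update of component $v$}
\begin{enumerate}
\item Decode the operands. For each path $\pi=a\pi'$ with first letter $a$ and $|\pi|\le\tau$, the values \emph{received along $\pi$} are the fields of slot $\pi'$ of $va$. If $|\pi|<\tau$, fill slot $\pi$ with them.
\item Evaluate the validity of $v$, taking $v\pi=v\pi'$ to be true exactly when the tags received along $\pi$ and $\pi'$ agree. The \emph{test passes} if the result is ``valid.''
\item Set the flag to $1$ if the test passes and, for more than half of the indices $i$, the flags received along $\overline{c_{i,1}w}$ equal $1$ for all $w\in B_R$. Otherwise set it to $0$.
\item If the flag is $0$, set the data to zero. Otherwise form, for each $i$, the sum over $j$ of the data received along $\overline{c_{i,j}}$, and take the bitwise majority of these $\gamma$ sums.
\item Put this item in the empty slot, and write the encoded record and a zero tag.
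\end{enumerate}
\medskip

The majority in Step~4 is the correcting rule of \cite{cv}. Induction on $|\pi|$ gives the following \emph{relay property} in every wiring. At a time $t>|\pi|$, a value received along $\pi$ equals the corresponding tag or item field of $v\pi$ at time $t-|\pi|$, plus an error. The error is a sum of subvectors of $\xi_x(t')$ for components $x$ on the path and times $t-|\pi|\le t'<t$. In particular, it does not depend on the initial state.

Let $\mathcal I_t$ denote the collection of all items at time $t$. For $T\ge\tau$, the state $Y(T)$ is a function of $Z$ and the last $\tau$ of these collections. Since $Z$ is independent of $Y(0)$,
\begin{equation}\label{eq:items}
I(Y(0);Y(T))\le H(Y(T)\mid Z)\le\sum_{t=T-\tau+1}^{T}H(\mathcal I_t\mid Z).
\end{equation}

\subsection{Width and Redundancy}\label{sec:width}
It remains to choose $\ell$, $D$ and the inner code. Put
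\[
Q=(\tau+1)3^\tau,\qquad d=\gamma\rho|B_R|,\qquad \kappa=1/(4d+4),
\]
and choose a rational $\eta>0$ such that
\begin{equation}\label{eq:eta}
Q^2\eta\le\min\Big(\frac\epsilon4,\frac{\beta}{4mq}\Big),\qquad \big(4Q\eta^{1/(2Q)}\big)^{\kappa}\le2^{-d-3}.
\end{equation}
Choose $\ell$ with $(1-p)^\ell\le\eta$, so that a tag takes any given value with probability at most $\eta$. Choose a positive rational $C_0$ with $1-h(p)-\epsilon/4\le C_0<1-h(p)$.

The paths $\overline{c_{i,j}}$ share their last $\tau-L$ letters. The number of data fields therefore lies between $\tau$ and $\tau+\gamma\rho L\le(1+\epsilon/4)\tau$. The length of the rest of the record does not depend on $D$. Linear codes achieve the capacity of the binary symmetric channel \cite{elias}. So for all large $D$ there is an inner code of rate at least $C_0$ and misdecoding probability at most $\eta$, and we have
\begin{equation}\label{eq:rate}
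D\ge\frac{4(q+1)}\epsilon,\qquad b\ge\tau(D+1),\qquad \frac{\tau D(1-\gamma/\rho)}{b}>C_0-\frac{3\epsilon}4 .
\end{equation}
Such a $D$ and such a code can be found by exhaustive search. The tables of both components are thus computable from $M$, $\epsilon$ and $p$.

There are at most $3^\tau$ components of the form $v\pi$ with $|\pi|\le\tau$. Call $v$ \emph{unlucky} at time $t$ if, at some time in $[t-\tau,t]$, one of them is misdecoded or two distinct ones have the same tag. For $t>\tau$ this has probability at most $Q^2\eta$. A component that is not unlucky receives exact values, and its test passes if and only if it is valid.

\section{Analysis of the Memory System}\label{sec:analysis}
We show that both components support nearly optimal memories if $M$ halts. We then prove converses for the gate and for the cell when $M$ does not halt.

\subsection{Reliable Storage When the Machine Halts}\label{sec:yes}
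Suppose that $M$ halts, and let $X$ be a nonempty finite $F$-set all of whose points are good. Color $X$ greedily with $q$ colors so that $x$ and $xu$ have different colors whenever $u\in B_r$ and $xu\ne x$. This property of the colors is needed only in Section~\ref{sec:adv}.

Let $P$ be a disjoint union of copies of $X$, the number of copies being a multiple of $q\rho$. Shift the colors cyclically from one copy to the next. All color classes then have the same size $n$, which is a multiple of $\rho$. On each class take the partitions of Lemma~\ref{lem:ldpc}, and order every check cyclically. Let $c_{i,j}$ move a point $j$ places along its $i$th check, and let $e$ be the identity.

Lemma~\ref{lem:two} gives a wiring of $N=mqn$ components in which $\mu$ and $\sigma$ are permutations and every letter of $\Sigma$ acts as prescribed. Every component is valid. The checks define a code on $V$ of rate at least $1-\gamma/\rho$. Applying Lemma~\ref{lem:ldpc} in each of the $mq$ classes gives
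\begin{equation}\label{eq:contract}
|\Psi(E)|\le\frac{|E|}{2|B_R|}\qquad\text{for } E\subseteq V,\ |E|\le\alpha n/2.
\end{equation}

To each residue modulo $\tau$ we assign $D$ codewords, one for each data bit. They carry the message, except for $\tau$ information bits that name the residue. An item at time $t$ is \emph{correct} if its flag is $1$ and its data agree with the codewords of the residue of $t$. For the initial state, take correct items and some choice of tags for the times $-\tau<t\le0$. Fill slot $\pi$ of $v$ with the values of $v\pi$ at time $-|\pi|$, and put $\xi_v(t)=0$ for $t\le0$. The relay property then holds for all $t\ge1$. By (\ref{eq:rate}), the rate is at least $C_0-3\epsilon/4$ when $N$ is large.

Call $v$ \emph{disturbed} at time $t$ if its test fails, if it receives an inexact flag or data value, or if it is misdecoded at time $t$.

\begin{lema}\label{lem:stable}
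There is a decoder for this memory such that no failure occurs up to time $T$ if at most $\beta n/2$ components are disturbed at each of the times $1,\dots,T$.
\end{lema}
\begin{IEEEproof}
Let $E_t$ be the set of components whose item at time $t$ is incorrect. It is empty for $t\le0$. Suppose that $v$ is undisturbed at time $t$ and lies outside $\Psi(E_{t-\tau}B_R)$. For more than half of the indices $i$, no $vc_{i,j}$ lies in $E_{t-\tau}B_R$. For each such $i$, the $i$th sum in Step~4 is correct. Since $B_R$ is closed under inversion, $vc_{i,1}B_R$ also avoids $E_{t-\tau}$. The new item of $v$ is therefore correct. By (\ref{eq:contract}) and induction,
\[
|E_t|\le|E_{t-\tau}|/2+\beta n/2\le\beta n.
\]

The decoder first decodes all records. For $0\le i<\tau$, it reads the data in the slots indexed by the suffix $\pi$ of length $i$ of $\overline{c_{1,1}}$. The map $v\mapsto v\pi$ is a bijection, so this yields the codewords of the residue of $t-i$ with at most $3\beta n/2\le\alpha n/2$ errors each. Repeated majority steps remove the errors by (\ref{eq:contract}). The stored names of the residues put the codewords in order.
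\end{IEEEproof}

\begin{te}\label{th:yes}
If $M$ halts, both the gate and the cell admit arbitrarily large memories with rate at least $1-h(p)-\epsilon$ and $P_f(T)\le T\exp(-\Omega(N))$. In particular, $C(g,p)\ge1-h(p)-\epsilon$ for both.
\end{te}
\begin{IEEEproof}
Draw the tags for the times $-\tau<t\le0$ independently, with the same law as later tags. A disturbed component is unlucky. By (\ref{eq:eta}), the expected number of unlucky components at any time $t\ge1$ is at most $Q^2\eta N\le\beta n/4$.

This number is a function of the $(\tau+1)N$ independent pairs $(\theta_x(t'),\xi_x(t'))$ with $t-\tau\le t'\le t$. Since $\mu$ and $\sigma$ are permutations, changing one pair changes it by at most $3^\tau$. By McDiarmid's inequality \cite{mcd}, it exceeds $\beta n/2$ with probability $\exp(-\Omega(N))$.

These events do not depend on the message, and only the first $\tau$ of them involve the initial tags. We can therefore fix the initial tags by averaging. A union bound over time and Lemma~\ref{lem:stable} complete the proof.
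\end{IEEEproof}

\subsection{The Converse for the Gate}
In an arbitrary wiring, the letters of $S$ need not act as permutations, so Lemma~\ref{lem:growth} does not apply directly. The obstacle is that paths may merge. However, only a limited amount of merging can take place in total, and at some depth there is almost none.

\begin{lema}\label{lem:neck}
Suppose that $M$ does not halt. In any wiring of $N$ gates, the set $U$ of regular gates satisfies $|Ue^{K-1}|\le\epsilon N/2$.
\end{lema}
\begin{IEEEproof}
For $R\le j\le K-1$, let $P_j=\{x[w,j]:x\in U,\ w\in B_R\}$. Since $P_{j+1}=P_je$, the sizes of these sets do not increase. Hence some $j$ with $R\le j\le K-1-R$ has $|P_j|-|P_{j+1}|\le N/(K-2R)$. Fix this $j$. Let $G$ be the set of points of $P_j$ that share their image under $e$ with another point of $P_j$. Then $|G|\le2N/(K-2R)$. Let $U'$ consist of the $x\in U$ with $x[w,j]\notin G$ for all $w\in B_R$.

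If $x\in U\setminus U'$, then $y=x[w,j]\in G$ for some $w\in B_R$. By (G1), $xe^{K-1}=y[w^{-1},K-1-j]$. Therefore
\[
|(U\setminus U')e^{K-1}|\le|G||B_R|\le\epsilon N/4 .
\]

Now let $x,x'\in U'$ and $s\in S$, and suppose that $w,ws,w',w's\in B_R$. If $x[w,j]=x'[w',j]$, then (G1) gives
\[
x[ws,j]\,e=x[w,j]\,s=x'[w',j]\,s=x'[w's,j]\,e .
\]
As $x[ws,j]\notin G$, it follows that $x[ws,j]=x'[w's,j]$. The reverse implication follows by using $s^{-1}$. Thus $x[w,j]\mapsto x[ws,j]$ is a well-defined partial injection of $V$, and its inverse is the corresponding map for $s^{-1}$.

Extend the maps of the basis elements to permutations of $V$. In the resulting $F$-set, every $w\in B_R$ takes $x[1,j]$ to $x[w,j]$, for each $x\in U'$. By (G2), the points $x[1,j]=xe^j$ are deep. Lemma~\ref{lem:growth} gives $|U'e^{K-1}|\le|U'e^j|\le\epsilon N/4$.
\end{IEEEproof}

\begin{te}\label{th:gate}
If $M$ does not halt, every wiring of the gate and every initial distribution satisfy $I(Y(0);Y(2\tau))\le\epsilon bN$. In particular, $C(g,p)\le\epsilon$.
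\end{te}
\begin{IEEEproof}
Let $t>\tau$. An invalid gate that is not unlucky has zero data at time $t$. The data of a valid gate $v$ are determined by $Z$, its flag, and the data at time $t-\tau$ of the gates $vc_{i,j}e^{K-1}$, all of which lie in $Ue^{K-1}$. Given $Z$, we can therefore describe $\mathcal I_t$ by listing all flags, the data of the unlucky gates, and the earlier data on $Ue^{K-1}$. By Lemma~\ref{lem:neck}, (\ref{eq:eta}) and (\ref{eq:rate}),
\begin{equation}\label{eq:gate}
H(\mathcal I_t\mid Z)\le N+Q^2\eta DN+\epsilon DN/2\le\epsilon DN.
\end{equation}
Now use (\ref{eq:items}), the inequality $\tau D\le b$, and (\ref{eq:fano}).
\end{IEEEproof}

\subsection{The Converse for the Cell}
To obtain capacity exactly zero, we must rule out storage in a small part of the network, including a part that is sustained by rare errors of the test. Throughout this subsection $M$ does not halt, and the wiring of $N$ cells is arbitrary.

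Fix $t_0\in\{1,\dots,\tau\}$ and $J\ge0$. A \emph{site} of \emph{height} $j$ is a pair $(v,j)$ with $0\le j\le J$. It stands for the item of $v$ at time $t_0+j\tau$. For $j\ge1$, this item is a function of $Z$ and the items at no more than $d$ sites of height $j-1$, namely those used in Steps~3 and~4. We say that $(v,j)$ \emph{reads} these sites.

Let $W$ be a set of sites. A site $(v,j)\in W$ is \emph{supported in $W$} if $j\ge1$, the cell $v$ is valid, and
\[
vc_{i,1}B_R\times\{j-1\}\subseteq W
\]
for more than half of the indices $i$. Let $\df(W)$ be the number of sites of $W$ that are not supported in $W$.

\begin{lema}\label{lem:iso}
Every set $W$ of sites satisfies $\df(W)\ge2\kappa|W|$.
\end{lema}
\begin{IEEEproof}
For each basis element $s$, the pairs $(x,y)$ with $xs=y$ and $ys^{-1}=x$ form a partial injection of $V$. Extend it to a permutation. By (C1), the resulting $F$-set agrees with the wiring on every step from $S$ that starts at a valid cell. Consequently, if all of $xB_R$ is valid, the two actions of $B_R$ on $x$ agree, and $x$ is deep by (C2).

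Let $W_j$ be the set of cells occurring in $W$ at height $j$, and let $a_j$ of these sites be unsupported. For $j\ge1$, let $U$ be the set of $x$ for which $xB_R$ consists of valid members of $W_{j-1}$. By Lemma~\ref{lem:growth}, $|U|\le|W_{j-1}|/4$.

By (C1), each of the at most $d$ maps $v\mapsto vc_{i,1}w$, $w\in B_R$, is injective on valid cells. At most $a_{j-1}$ members of $W_{j-1}$ are invalid. So at most $da_{j-1}$ supported members of $W_j$ are sent to an invalid member of $W_{j-1}$ by one of these maps. Every other supported $v\in W_j$ has $vc_{i,1}\in U$ for more than $\gamma/2$ indices $i$. By injectivity there are at most $2|U|$ such $v$. Hence
\[
|W_j|\le|W_{j-1}|/2+a_j+da_{j-1}.
\]
Also $|W_0|=a_0$. Summing over $j$ gives $|W|/2\le(d+1)\df(W)$.
\end{IEEEproof}

A well-chosen initial state can keep some flags at $1$ for a long time without any errors of the test. We confine this effect to a small set of sites that does not depend on the noise. The construction resembles that of the isolated cores in the theory of anchored expansion \cite{virag}.

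\begin{lema}\label{lem:core}
There is a set $\Gamma$ of sites, containing all sites of height $0$, such that
\begin{enumerate}
\item for each $j$, at most $(1-\kappa)^jN/\kappa$ sites of $\Gamma$ have height at least $j$;
\item every set $W$ disjoint from $\Gamma$ has at least $\kappa|W|$ sites that are not supported in $\Gamma\cup W$.
\end{enumerate}
\end{lema}
\begin{IEEEproof}
Among the sets containing all sites of height $0$, let $\Gamma$ maximize $\kappa|\Gamma|-\df(\Gamma)$. A site supported in $\Gamma$ is still supported in $\Gamma\cup W$, so comparison with $\Gamma\cup W$ proves the second claim.

Write $\Gamma_j$, $\Gamma_{>j}$ and $\Gamma_{\ge j}$ for the parts of $\Gamma$ at the indicated heights. Deleting $\Gamma_{>j}$ does not affect the support of the remaining sites. By maximality, at most $\kappa|\Gamma_{>j}|$ sites of $\Gamma_{>j}$ are unsupported in $\Gamma$. Lemma~\ref{lem:iso} now gives
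\[
2\kappa|\Gamma_{\ge j}|\le\df(\Gamma_{\ge j})\le|\Gamma_j|+\kappa|\Gamma_{>j}|,
\]
so $|\Gamma_j|\ge\kappa|\Gamma_{\ge j}|$. It follows that $|\Gamma|\le N/\kappa$ and $|\Gamma_{\ge j+1}|\le(1-\kappa)|\Gamma_{\ge j}|$.
\end{IEEEproof}

We next bound the errors of the test. The fan-out is unbounded, so one misdecoding can affect many cells. For this reason we charge to $v$ only the misdecodings on closed paths through $v$. A site $(v,j)$ with $j\ge1$ and time $t=t_0+j\tau$ is \emph{exceptional} if one of the following holds.
\begin{itemize}
\item[(E1)] A cell on a path of length at most $\tau$ from $v$ back to $v$ is misdecoded at a time in $[t-\tau,t)$.
\item[(E2)] For some path $\pi$ of length $\tau$ with $v\pi\ne v$, the tags that $v$ receives at time $t$ along $\pi$ and along $o^\tau$ agree.
\end{itemize}
At a site of positive height that is not exceptional, every equation of the test is evaluated correctly. If the test passes there, (C1) shows that each path $\overline{c_{i,1}w}$ visits only cells covered by (E1). The flags used in Step~3 are then received exactly.

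\begin{lema}\label{lem:rare}
Any $a\ge1$ given sites are all exceptional with probability at most $(4Q\eta^{1/(2Q)})^a$.
\end{lema}
\begin{IEEEproof}
If all are exceptional, then $\lceil a/2\rceil$ of them satisfy the same one of the two conditions. Specify the condition, these sites, and a witness for each of them: a cell and a time for (E1), or a path for (E2). There are at most $2\cdot2^aQ^a\le(4Q)^a$ choices.

In case (E1), a misdecoding of $x$ can be a witness for $(v,j)$ only if $v=x\pi$ with $|\pi|\le\tau$, and its time determines $j$. So at least $a/(2Q)$ distinct misdecodings have been specified. They all occur with probability at most $\eta^{a/(2Q)}$.

In case (E2), condition on all the errors $\xi$. By the relay property, each witness prescribes the value of $\theta_v(t-\tau)+\theta_{v\pi}(t-\tau)$. Regard these equations as edges between tags. The graph has no loops and at least $a/2$ non-isolated vertices, so it contains a forest with at least $a/4$ edges. Reveal the tags outward from the root of each tree. Each equation of the forest holds with conditional probability at most $\eta$, which gives the bound $\eta^{a/4}\le\eta^{a/(2Q)}$.
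\end{IEEEproof}

The last step is a Peierls argument, in the tradition of Toom \cite{toom}.

\begin{te}\label{th:cell}
If $M$ does not halt, there is a constant $A$ such that every wiring of the cell and every initial distribution satisfy
\[
I(Y(0);Y(T))\le A\,bN\exp(-T/A)\qquad\text{for all }T.
\]
In particular, $C(g,p)=0$, and not even one bit can be kept with failure probability at most $1/4$ for more than $O(1+\log N)$ steps.
\end{te}
\begin{IEEEproof}
Given $Z$, call a site \emph{active} if its flag is $1$ for at least one initial state. The item of an inactive site is zero for every initial state. For a site $z$ of height $J$, let $W(z)$ be the set of sites that can be reached from $z$ by a chain of readings in which every site, including $z$, is active and outside $\Gamma$. This set is determined by $Z$, and it may be empty.

Consider a site of $W(z)$ that is not exceptional. For some initial state its flag is $1$. Its cell is therefore valid, and for more than half of the indices $i$, all the sites that it reads along the paths $\overline{c_{i,1}w}$ are active. Each of these lies in $\Gamma\cup W(z)$, so the site is supported in $\Gamma\cup W(z)$. By Lemma~\ref{lem:core}, at least $\kappa|W(z)|$ sites of $W(z)$ are exceptional.

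There are at most $2^{da}$ possible sets $W(z)$ of size $a$. Indeed, such a set can be described by exploring it from $z$ and recording, at each site, which of the sites that it reads belong to the set. There are at most $2^a$ choices for the exceptional subset. Lemma~\ref{lem:rare} and (\ref{eq:eta}) give
\[
\Pr\{|W(z)|=a\}\le2^{(d+1)a}\,2^{-(d+3)a}=4^{-a},\qquad a\ge1 .
\]

Put $j=\lfloor J/2\rfloor$. If $|W(z)|\le J-j$, all sites of $W(z)$ have height greater than $j$. Every site that they read, as well as $z$ itself, is inactive or lies in $W(z)\cup\Gamma_{\ge j}$. The item at $z$ is then determined by $Z$ and the items on $\Gamma_{\ge j}$. The expected number of sites $z$ with $|W(z)|>J-j$ is at most $4^{-j}N$. Hence, for $t=t_0+J\tau$,
\[
H(\mathcal I_t\mid Z)\le(D+1)N\big((1-\kappa)^j/\kappa+4^{-j}\big).
\]
Every time $t$ in (\ref{eq:items}) has this form with $j\ge T/(2\tau)-2$. Since $\tau(D+1)\le b$, the stated bound follows for $T\ge\tau$. For $T<\tau$ it holds after enlarging $A$. The last assertions follow from (\ref{eq:fano}) and Fano's inequality.
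\end{IEEEproof}

\section{Uncomputability of the Storage Capacity}\label{sec:unc}
We now combine the three theorems.

\begin{te}\label{th:main}
Fix a rational $p\in(0,1/2)$, and consider the model of Section~\ref{sec:system}.
\begin{enumerate}
\item For no constant $\Delta<(1-h(p))/2$ is there an algorithm that approximates $C(g,p)$ within $\Delta$ for every gate $g$. Nor is there one that approximates it within a constant factor.
\item No algorithm decides, given a cell $g$, whether $C(g,p)>0$.
\item Let $c<1-h(p)$ be rational. Any algorithm that enumerates only cells with $C(g,p)\le c$ omits some cell with $C(g,p)=0$.
\end{enumerate}
\end{te}
\begin{IEEEproof}
The components are computable from $M$ and $\epsilon$. By Theorems~\ref{th:yes} and~\ref{th:gate}, the capacity of the gate is at least $1-h(p)-\epsilon$ if $M$ halts, and at most $\epsilon$ otherwise. For a sufficiently small fixed $\epsilon$, either kind of approximation would decide the halting problem. The second claim follows in the same way from Theorems~\ref{th:yes} and~\ref{th:cell}.

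For the third claim, take $\epsilon<1-h(p)-c$. If no cell of capacity zero were omitted, the cell built from $M$ would be enumerated exactly when $M$ does not halt. But the non-halting machines are not recursively enumerable.
\end{IEEEproof}

The third claim applies to the algorithm that searches through all proofs in a sound, recursively axiomatized system. It also shows that no uniformly computable sequence of upper bounds converges to the capacity of every cell.

\section{The Adversarial Failure Model}\label{sec:adv}
Following \cite{cv}, suppose now that an adversary chooses the noise and flips at most $\alpha_m bN$ bits per step. Let $C_{\rm adv}(g,\alpha_m)$ be the supremum of the numbers $c$ for which there are arbitrarily large memories of rate at least $c$ that never fail. It is zero if there are none. By the law of large numbers,
\begin{equation}\label{eq:adv}
C_{\rm adv}(g,\alpha_m)\le C(g,p)\qquad\text{for }p<\alpha_m .
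\end{equation}
The adversary can make all tags equal, so the gate must be modified. We let stored colors certify that two gates are distinct, and use tags only to confirm that they are the same.

\begin{te}\label{th:adv}
From a Turing machine $M$ and a rational $\epsilon\in(0,1)$ one can compute a gate $g$ and a rational $\alpha_m>0$ such that $C_{\rm adv}(g,\alpha_m)\ge1-\epsilon$ if $M$ halts, and $C_{\rm adv}(g,\alpha_m)\le\epsilon$ otherwise.
\end{te}
\begin{IEEEproof}
Add a color field of $q$ bits to every slot, and hence to every item. The new color of $v$ is the bitwise majority of the colors received along the $\gamma$ paths $\overline{c_{i,1}}$, whatever the flag. In Step~2, take an equation to be true when the two received colors agree. The test passes if the result is ``valid'' and, for every equation taken to be true, the two received tags also agree.

The parameters $\beta,Q,m,q$ do not depend on $p$. Choose a rational $\delta\in(0,1/4)$ with $h(2\delta)<\epsilon/4$, and put
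\[
\phi=\frac{\beta}{6Q^2mq},\qquad\alpha_m=\frac{\delta\phi}2,\qquad p=\frac{\alpha_m}2,\qquad C_0=1-\frac\epsilon4 .
\]
Choose $\eta$ and $\ell$ as in Section~\ref{sec:width}. For large $D$, the Gilbert--Varshamov bound gives a linear inner code of rate at least $C_0$ that corrects $\delta b_0$ errors. Take $D$ so large that (\ref{eq:rate}) holds, that $b\le2b_0$, and that the misdecoding probability at noise $p<\delta$ is at most $\eta$.

Suppose that $M$ does not halt, and consider independent failures with probability $p$. Let a gate that is not unlucky pass its test at a time $t>\tau$. Paths with equal ends deliver equal colors, and paths with distinct ends deliver distinct tags. Every equation was therefore evaluated correctly, and the gate is valid. This is the only property of the test used in Theorem~\ref{th:gate}. Listing the colors changes the term $N$ in (\ref{eq:gate}) to $(q+1)N$, which (\ref{eq:rate}) allows. Thus $C(g,p)\le\epsilon$, and (\ref{eq:adv}) applies.

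Suppose that $M$ halts. Use the memory of Section~\ref{sec:yes}, with the colors chosen there and with zero initial tags. Its rate is at least $1-\epsilon$ for large $N$. The adversary can cause at most $\phi N$ misdecodings per step. At any time $t$, at most $Q\phi N$ gates $v$ have some $v\pi$, $|\pi|\le\tau$, misdecoded during $[t-\tau,t]$.

Colors are constant on checks. So if $E'_t$ is the set of gates with a wrong color at time $t$, then (\ref{eq:contract}) and induction give
\[
|E'_t|\le|\Psi(E'_{t-\tau})|+Q\phi N\le2Q\phi N\le\alpha n/2 .
\]
At each time, all but $3Q^2\phi N=\beta n/2$ gates are therefore decoded correctly, receive exact values, and receive only correct colors. In this wiring, the two ends of every equation of the test are either equal or of the form $y$ and $yu$ with $u\in B_r$. Their colors agree exactly when the ends are equal, and then the tags agree as well. These gates are thus undisturbed, and Lemma~\ref{lem:stable} shows that the memory never fails.
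\end{IEEEproof}

\section{Discussion}\label{sec:disc}
Taylor modeled the storage capacity on the capacity of a channel. The two quantities behave differently because the designer of a memory must also choose a finite network for the correction, and a noisy component can check the local structure of that network. By Theorem~\ref{th:main}, any general theory that calculates storage capacities must restrict the class of components.

Our components are extremely wide, and their failures are modeled only at their output bits. The proofs also use the assumptions that every component is clocked, that only one kind of component is available, and that symbols are routed whole. We do not know whether the capacity remains uncomputable for a given set of Boolean gates with one output bit each. The results do not bear on whether the capacity of Taylor's fixed set of components is a computable function of $p$.

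Two further questions remain. For gates we have separated capacity at most $\epsilon$ from nearly maximal capacity, but we have not shown that positivity is undecidable. The proof of Lemma~\ref{lem:iso} uses the ability of a cell to recognize its own tag, which a gate lacks. Finally, the failure fraction in Theorem~\ref{th:adv} depends on the instance, and it would be of interest to make it a fixed constant.

\begin{thebibliography}{99}
\bibitem{vn} J.~von Neumann, ``Probabilistic logics and the synthesis of reliable organisms from unreliable components,'' in \emph{Automata Studies}. Princeton Univ. Press, 1956, pp. 43--98.
\bibitem{taylor} M.~G. Taylor, ``Reliable information storage in memories designed from unreliable components,'' \emph{Bell Syst. Tech. J.}, vol.~47, pp. 2299--2337, 1968.
\bibitem{kuz} A.~V. Kuznetsov, ``Information storage in a memory assembled from unreliable components,'' \emph{Probl. Inform. Transm.}, vol.~9, pp. 254--264, 1973.
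\bibitem{cv} S.~K. Chilappagari and B.~Vasic, ``Reliable memories built from unreliable components based on expander graphs,'' arXiv:0705.0044, 2007.
\bibitem{ss} M.~Sipser and D.~Spielman, ``Expander codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~42, pp. 1710--1722, 1996.
\bibitem{cvm} S.~K. Chilappagari, B.~Vasic, and M.~Marcellin, ``Can the storage capacity of memories built from unreliable components be determined?'' in \emph{Proc. Information Theory and Applications Workshop}, 2008, pp. 41--43.
\bibitem{var1} L.~R. Varshney, ``Performance of LDPC codes under faulty iterative decoding,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, pp. 4427--4444, 2011.
\bibitem{var2} L.~R. Varshney, ``Toward limits of constructing reliable memories from unreliable components,'' in \emph{Proc. IEEE Information Theory Workshop}, 2015, pp. 114--118.
\bibitem{ncv} A.~K. Nayak, E.~Chitambar, and L.~R. Varshney, ``Reliable quantum memories with unreliable components,'' arXiv:2406.05599, 2024.
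\bibitem{bclv} L.~Bowen, M.~Chapman, A.~Lubotzky, and T.~Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.
\bibitem{bcv} L.~Bowen, M.~Chapman, and T.~Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
\bibitem{mip} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen, ``MIP$^*$ = RE,'' arXiv:2001.04383, 2020.
\bibitem{ltv} C.~Lyons, G.~Terlov, and Z.~Vidny\'anszky, ``The ineffectiveness of the regularity lemma for bounded degree graphs,'' arXiv:2505.06215, 2025.
\bibitem{ep} D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Commun.}, vol.~9, art. 1149, 2018.
\bibitem{dm} S.~Douglas and N.~Mghirbi, ``Undecidable quantum storage: no algorithm can tell from the noise rate whether a fixed circuit remembers,'' arXiv:2611.29134, 2026.
\bibitem{gal} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
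\bibitem{nn} B.~H. Neumann and H.~Neumann, ``Embedding theorems for groups,'' \emph{J. London Math. Soc.}, vol.~34, pp. 465--479, 1959.
\bibitem{ir} A.~Itai and M.~Rodeh, ``Symmetry breaking in distributed networks,'' \emph{Inform. and Comput.}, vol.~88, pp. 60--87, 1990.
\bibitem{elias} P.~Elias, ``Coding for noisy channels,'' \emph{IRE Conv. Rec.}, part~4, pp. 37--46, 1955.
\bibitem{mcd} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989, pp. 148--188.
\bibitem{virag} B.~Vir\'ag, ``Anchored expansion and random walk,'' \emph{Geom. Funct. Anal.}, vol.~10, pp. 1588--1605, 2000.
\bibitem{toom} A.~L. Toom, ``Stable and attractive trajectories in multicomponent systems,'' in \emph{Multicomponent Random Systems}. Dekker, 1980, pp. 549--575.
\end{thebibliography}
\end{document}
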